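# The Price of Byzantine Robustness on Every Sub-Vector of a Split Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses against Byzantine clients split gradients into coordinates, layers or random blocks. We determine, up to a logarithmic factor, how accurate one aggregate can be on all members of an arbitrary family of sub-vectors. We consider one aggregation step with $n$ worst-case inputs, a known number $f<n/2$ of which are Byzantine. On each sub-vector, we divide the squared error by the top eigenvalue of the honest covariance there.

The answer depends on a combinatorial parameter, the breadth $\tau_J$ of the family inside the sub-vector $J$. Every rule with a finite ratio on all members has ratio $\Omega(\frac f{n-2f}\min\{n,\tau_J\})$ on $J$. One polynomial-time rule attains $O(\frac f{n-2f}\min\{n,\tau_J\log 2\Delta\})$ on all $J$ at once, where each coordinate lies in at most $\Delta$ members. The logarithm is necessary for some families, up to a $\log\log\Delta$ factor.

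We also give two ways to avoid the dependence on breadth. If a fraction $\beta\ge 8f/n$ of the sub-vectors may be given up, the best ratio for worst-case families is $\Theta(f/\beta n)$ for $\beta\le1/3$. If heterogeneity bounds are known up to a common factor, the plain average of exactly $n-f$ efficiently selected gradients is order-optimal with respect to all these bounds.

## 1. Introduction

In federated learning, a server combines gradients from clients it cannot inspect. Some clients may be Byzantine, so the server replaces the average by a robust aggregation rule (AGR). On heterogeneous data no AGR recovers the honest average exactly, and its error must be measured against the spread of the honest gradients.

Two kinds of guarantee are sought in high dimension. A *global* guarantee bounds the error of the whole vector by the largest honest variance in a single direction. Spectral filters provide it (Diakonikolas et al., 2017). A *local* guarantee bounds the error on a coordinate or layer by the honest spread there. It stops an attacker from using disagreement in one part of the model to damage another (El Mhamdi et al., 2018).

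Liu et al. (2023) proposed to reach global robustness through local robustness. Their method, GAS, splits the gradients, applies a robust AGR to each sub-vector, and averages the $n-f$ gradients that agree best with the results. They argued that earlier rules either retain too few gradients or suffer from the curse of dimensionality, and they asked which splitting mechanisms work best.

Behind this lies a basic question. *Given any collection of sub-vectors, how accurate can a single aggregate be on each of them?* We answer it for one aggregation step with worst-case inputs and known $f$. Our contributions are as follows.

- **A characterization for every splitting.** For each sub-vector of any family, we find the optimal spectral robustness coefficient up to a factor $O(\log2\Delta)$, where $\Delta$ is the maximum overlap (Theorems 1 and 2). The bounds hold for all $f<n/2$. They match up to constants for any bounded number of partitions. For example, robustness on $k$ disjoint blocks multiplies the optimal global coefficient by $\Theta(\min\{n,k\})$, however much information the blocks share.
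- **Robustness on most sub-vectors.** Giving up a fraction $\beta\in[8f/n,1/3]$ of the sub-vectors reduces the price to $O(1/\beta)$, which is optimal for some families (Theorem 4).
- **Selection of exactly $n-f$ gradients.** When heterogeneity bounds are known up to a common factor, selection costs only a constant in accuracy (Theorem 5). For $p$ sub-vectors, minimizing the selected set's largest normalized variance has approximation threshold $\Theta(\log p/\log\log p)$ unless $\mathrm P=\mathrm{NP}$ (Theorem 6).

## 2. Related Works

**Split defenses.** Median and Trimmed Mean (Yin et al., 2018) treat coordinates separately, as does the last stage of Bulyan (El Mhamdi et al., 2018). Zhu et al. (2023) apply spectral filters to chunks. The closest lower bound is due to Choudhary et al. (2024), whose attack accumulates bias over independently filtered chunks. Theorem 1 uses a similar accumulation. It applies to every locally robust rule, including rules that see all coordinates together, and to overlapping sub-vectors. Kane et al. (2024) study blocks that arrive in sequence under one global assumption.

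**Dimension-free defenses.** Our criterion is the spectral criterion of Allouah et al. (2023b), imposed on each sub-vector. For a single vector, its coefficient is at least $f/(n-2f)$ (Allouah et al., 2023a). Chen et al. (2025) attain this order in polynomial time, given a covariance bound. We use their idea of comparing two candidate distributions through their overlap. Theorem 4 builds on weighted filtering (Diakonikolas et al., 2017; Steinhardt et al., 2018).

**Selection rules.** Multi-Krum and GAS average a subset of the gradients. Bareilles et al. (2026) bound the error of Multi-Krum in terms of total variance. SMEA (Allouah et al., 2023b) obtains a spectral guarantee by searching all subsets of size $n-f$ for the smallest top eigenvalue. To our knowledge, Theorem 6 gives the first polynomial-time constant-factor approximation of this objective that keeps the subset size exact. Its proof adapts the barrier method of Batson et al. (2012), with the power potential of Allen-Zhu et al. (2015) and Lee and Sun (2015).

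## 3. Notations and Preliminaries

**Notations.** The clients send $g_1,\dots,g_n\in\mathbb R^d$. For $J\subseteq[d]$, let $[x]_J$ be the sub-vector of $x$ indexed by $J$, and let $\|x\|_J=\|[x]_J\|$. For a probability vector $w$ on the clients, put
$$\mu(w)=\sum_iw_ig_i,\qquad \lambda_J(w)=\lambda_{\max}\Big(\sum_iw_i[g_i-\mu(w)]_J[g_i-\mu(w)]_J^\top\Big).$$
A set of clients in place of $w$ stands for the uniform distribution on that set.

**Byzantine threat model.** The server knows $f$, with $1\le f<n/2$. The honest set $H$ is an unknown set of $m=n-f$ clients. Throughout,
$$\rho=\frac f{n-2f}.$$

**Splittings.** A splitting is a family $\mathcal J$ of $p$ nonempty subsets of $[d]$, which may overlap. Its overlap $\Delta$ is the largest number of members containing one coordinate.

**Robust AGRs.** An AGR maps the inputs to a vector $\hat g$. Its coefficient $\kappa_J$ is the least number such that
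$$\|\hat g-\mu(H)\|_J^2\le\kappa_J\,\lambda_J(H)\quad\text{for all inputs and all }H\text{ of size }m.$$
If there is no such number, $\kappa_J=\infty$. Using the top eigenvalue makes this guarantee dimension-free. The trace can be larger by a factor of order $\min\{n,|J|\}$.

**Computation.** Polynomial time means polynomial in $n,d,p$. We treat eigenvector computations and polynomial-size semidefinite programs (SDPs) as solved exactly.

## 4. The Challenge of Robustness on All Sub-Vectors

Call an AGR *unanimous on $K$* if, whenever $m$ clients send the same sub-vector on $K$, its output on $K$ is that sub-vector. Any finite $\kappa_K$ implies unanimity. So does the $(f,\lambda)$-resilience that Liu et al. require of their base rule.

Unanimity may force the rule to ignore different clients on different sub-vectors. The following parameter counts how often this can happen inside $J$. We borrow its name from lattice theory.

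**Definition (Breadth).** The breadth $\tau_J$ is the largest $k$ for which there are $j_1,\dots,j_k\in J$ and $K_1,\dots,K_k\in\mathcal J$ such that $j_a\in K_b$ exactly when $a=b$.

| Splitting | Overlap | Breadth |
|---|---|---|
| A partition into blocks | $1$ | $1$ |
| $k\ge2$ blocks and the whole vector | $2$ | $1$ on blocks, $k$ on $[d]$ |
| Coordinates, layers and the whole vector | $\le3$ | the size of $J$ |
| All windows of length $\ell$ | $\le\ell$ | $\le2$ |

**Theorem 1.** *If an AGR is unanimous on every member of $\mathcal J$, then for every $J\in\mathcal J$,*
$$\kappa_J\ge\frac{\rho}{108}\min\{n,\tau_J\}.$$

The proof is in Appendix A. Median, Trimmed Mean and Bulyan are unanimous on every coordinate, so their global coefficients are $\Omega(\rho\min\{n,d\})$. No modification that preserves this property can improve that order.

The theorem covers the concatenated block references of GAS, but not its final average. Indeed, no rule that averages $m$ gradients is unanimous on two disjoint sub-vectors. Let two disjoint groups of $f$ clients each send a $1$ in a different sub-vector, with all other entries zero. Such a rule would have to omit both groups.

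## 5. Gluing Based Approach

Let $\mathcal W$ be the set of probability vectors with all entries at most $1/m$. Given positive scales $(\sigma_J)_{J\in\mathcal J}$, define
$$\theta(H)=\max_{J\in\mathcal J}\frac{\lambda_J(H)}{\sigma_J^2},\qquad\theta^*=\min_{|H|=m}\theta(H).$$
We use the following subroutine, proved in Appendix B.

**Lemma 1.** *In polynomial time one can find $\theta\le\theta^*$ and $w\in\mathcal W$ such that, for every $J\in\mathcal J$,*
$$\lambda_J(w)\le20\,\theta\sigma_J^2,\qquad\|g_i-\mu(w)\|_J^2\le8m\,\theta\sigma_J^2\quad\text{whenever }w_i>0.$$

Our main rule needs no scales. It has three steps.

**Splitting.** Form the sub-vectors $[g_i]_J$ for all $J\in\mathcal J$.

**Identification.** Apply Lemma 1 separately to each family $\{J\}$, with $\sigma_J=1$, to obtain $w_J$. Put $\mu_J=\mu(w_J)$ and $\hat\lambda_J=\lambda_J(w_J)$. Then $\hat\lambda_J\le20\lambda_J(H)$ for every $H$.

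**Gluing.** The local estimates generally disagree where the sub-vectors overlap. We seek a vector $z$ with
$$\|z-\mu_J\|_J^2\le72\,\rho\,t_J\hat\lambda_J\quad\text{for all }J,\qquad t_J=\min\{n,\tau_J\log_22\Delta\}.\tag{1}$$
Our main technical result is that this convex system is always feasible. Given the breadths, the rule outputs any solution. Appendix C shows how to proceed without computing the breadths, at the cost of a factor $4$ in (1).

## 6. Theoretical Analysis

**Theorem 2 (Main result).** *For every splitting $\mathcal J$ and every $1\le f<n/2$, the gluing rule runs in polynomial time and satisfies, simultaneously for all $J\in\mathcal J$,*
$$\kappa_J\le7000\,\rho\,\min\{n,\ \tau_J\log_22\Delta\}.$$

The proof is in Appendix C. By Theorem 1, once finite coefficients are required everywhere, this one rule is within $O(\log2\Delta)$ of the best possible on each sub-vector. Sacrificing accuracy on some members therefore gains at most this factor on the others.

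The logarithm cannot be replaced by $o(\log\Delta/\log\log\Delta)$, as we show in Appendix D.

**Proposition 3.** *For all large $N$ there is a splitting with $N$ members, all of breadth at most $10N\ln\ln N/\ln N$, such that for $n\ge Nf$ every AGR has $\max_J\kappa_J\ge Nf/(40n)$.*

**Giving up a few sub-vectors.** The next rule, like GAS, sums identification scores over sub-vectors. It normalizes each score by the current top eigenvalue of its sub-vector (Appendix E).

**Theorem 4.** *Let $\nu$ be a probability distribution on $\mathcal J$, and let $8f/n\le\beta<1$. A polynomial-time weighted average $\hat g$ of the gradients satisfies, for every $H$,*
$$\nu\Big\{J:\ \|\hat g-\mu(H)\|_J^2>\frac{20f}{\beta n}\lambda_J(H)\Big\}\le\beta.$$
*If also $\beta\le1/3$, there are $\mathcal J$ and $\nu$ for which no AGR achieves this with $1/700$ in place of $20$.*

For example, put half of $\nu$ on $[d]$ and spread the rest over the coordinates. When $f/n$ is below a small constant, the aggregate is order-optimal on the whole vector and on 99% of the coordinates. Requiring all coordinates costs a factor of order $\min\{n,d\}$.

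**Known relative scales.** Suppose instead that the server is given the scales $\sigma_J$. Run Lemma 1 once on the whole family, and let $S$ consist of the $m$ clients with the largest weights.

**Theorem 5.** *For every $1\le f<n/2$, every $H$ and every $J\in\mathcal J$,*
$$\|\mu(S)-\mu(H)\|_J^2\le100\,\rho\,\theta(H)\,\sigma_J^2.$$
*In particular, for $\mathcal J=\{[d]\}$ no scale is needed, and a polynomial-time average of exactly $n-f$ gradients has $\kappa_{[d]}\le100\rho$.*

Thus retaining $n-f$ gradients is compatible with dimension-free error. One may also want the selected gradients to be nearly as homogeneous as the honest ones. This has a computational price that depends only on $p$.

**Theorem 6.** *For every $1\le f<n/2$, one can find in polynomial time a set $S$ of exactly $n-f$ clients with*
$$\theta(S)\le C\,\frac{\ln16p}{\ln\ln16p}\,\theta^*.$$
*For every large fixed $p$, achieving the factor $c\ln p/\ln\ln p$ is NP-hard, even for disjoint sub-vectors and equal scales. Here $C,c>0$ are absolute constants.*

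The case $\mathcal J=\{[d]\}$ approximates SMEA within a constant. Theorems 5 and 6 are proved in Appendix F.

**Convergence.** Suppose the average honest loss $\mathcal L\ge0$ is $L$-smooth, and the honest clients send exact gradients with $\lambda_{[d]}(H)\le\zeta^2$. A step $x^{t+1}=x^t-\hat g^t/L$ decreases $\mathcal L$ by at least $(\|\nabla\mathcal L(x^t)\|^2-\|\hat g^t-\nabla\mathcal L(x^t)\|^2)/2L$. Summing gives
$$\frac1T\sum_{t<T}\|\nabla\mathcal L(x^t)\|^2\le\frac{2L\,\mathcal L(x^0)}T+\kappa_{[d]}\zeta^2.$$

## 7. Conclusion and Discussion

Adapting to an unknown level of heterogeneity on every sub-vector has a price, which the breadth determines up to a logarithm of the overlap. The dependence on breadth disappears if relative scales are supplied or a small fraction of the sub-vectors is given up.

**Discussion.** A factor $\log\log\Delta$ separates Theorem 2 from Proposition 3, and we have no constant-factor formula for families of unbounded overlap. Our lower bounds concern one step on worst-case inputs. They do not rule out gains from distributional assumptions or training history. We have not optimized constants or evaluated the rules experimentally.

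## Appendix A. Proof for Theorem 1

We use the following theorem of Batson et al. (2012). If $\sum_iv_iv_i^\top=I$ in dimension $D$, there are $s_i\ge0$, at most $4D$ of them nonzero, with $I\preceq\sum_is_iv_iv_i^\top\preceq9I$.

Let $H=[m]$ and $D=m-1$. For each $f$-subset $B\subset H$, define the unit vector
$$\phi_B=\frac{\mathbf 1_B-(f/m)\mathbf 1}{\sqrt{f(1-f/m)}}\in\mathbb R^m.$$
By symmetry, $\sum_B\phi_B\phi_B^\top$ is a multiple of the identity on $\mathbf 1^\perp$. So there are at most $4D$ nonzero weights $s_B$ with $I\preceq\sum s_B\phi_B\phi_B^\top\preceq9I$ on that space. They sum to at least $D$. Put $k=\min\{\tau_J,D\}$. The $k$ largest weights $s_1,\dots,s_k$, belonging to sets $B_1,\dots,B_k$, sum to at least $k/4$.

Take $j_a,K_a$ as in the definition of breadth. Set $[g_i]_{j_a}=\sqrt{s_a}$ for $i\in B_a$, and set all other entries to zero. The $m$ clients outside $B_a$ vanish on $K_a$, so unanimity forces $[\hat g]_{j_a}=0$. Hence
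$$\|\hat g-\mu(H)\|_J^2\ge\Big(\frac fm\Big)^2\frac k4,\qquad\lambda_J(H)=\frac fm\Big(1-\frac fm\Big)\Big\|\sum_{a\le k}s_a\phi_{B_a}\phi_{B_a}^\top\Big\|\le9\,\frac fm\Big(1-\frac fm\Big).$$
The ratio is at least $\rho k/36$. Finally, $D\ge n/3$. ∎

## Appendix B. Local Estimates

**Proof of Lemma 1.** Consider symmetric matrices $\pi$ with nonnegative entries summing to $1$, and write $q_i=\sum_k\pi_{ik}$. Find the least $\theta\ge0$ for which the following constraints are feasible:

1. $\pi_{ik}\le q_i/m$ for all $i,k$.
2. $\frac12\sum_{i,k}\pi_{ik}[g_i-g_k]_J[g_i-g_k]_J^\top\preceq\theta\sigma_J^2I$ for all $J$.
3. $\pi_{ik}=0$ if $\|g_i-g_k\|_J^2>2m\theta\sigma_J^2$ for some $J$.

Constraint 3 produces at most $n^2$ zero patterns, so at most $n^2$ SDPs are needed. Two members of $H$ satisfy $\|g_i-g_k\|_J^2\le2m\lambda_J(H)$. Thus the uniform distribution on $H\times H$ is feasible at $\theta(H)$, and $\theta\le\theta^*$.

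On the support of $q$, put $P_{ik}=\pi_{ik}/q_i$. Each row $P_i$ lies in $\mathcal W$. The operator $P$ is self-adjoint on $L^2(q)$, with eigenvalues $1=\eta_1\ge\eta_2\ge\cdots$. Since
$$\sum_a\eta_a^2=\sum_{i,k}P_{ik}P_{ki}\le n/m<2,$$
we have $\eta_a\le3/4$ for $a\ge3$.

Let $\psi$ be a unit eigenfunction for $\eta_2$, orthogonal to the constants. Then $\sum_iq_i\operatorname{Var}_{P_i}(\psi)=1-\eta_2^2\le2(1-\eta_2)$. The indices with $q_i\ge1/(2n)$ have mass at least $1/2$. One of them therefore satisfies $\operatorname{Var}_{P_i}(\psi)\le4(1-\eta_2)$. Output this row $w=P_i$. By symmetry of $\pi$, it satisfies $w_k\le q_k/(mq_i)\le4q_k$.

Decompose any function orthogonally as $\phi=c_1+c_2\psi+\phi_\perp$. By the triangle and Cauchy–Schwarz inequalities,
$$\operatorname{Var}_w(\phi)\le\big(2\sqrt{1-\eta_2}\,|c_2|+2\|\phi_\perp\|_q\big)^2\le20\big((1-\eta_2)c_2^2+\tfrac14\|\phi_\perp\|_q^2\big)\le20\langle\phi,(I-P)\phi\rangle_q.$$
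The last inner product equals $\frac12\sum_{k,l}\pi_{kl}(\phi_k-\phi_l)^2$. Taking $\phi_k=\langle e,[g_k]_J\rangle$ for a unit vector $e$ and using constraint 2 gives the covariance bound. By constraint 3, the support of $w$ lies within $\sqrt{2m\theta}\,\sigma_J$ of $g_i$ on $J$. This gives the second bound. ∎

**Lemma 2.** *Let $J\subseteq[d]$, and let $u,w$ be probability vectors with $u$ supported where $w>0$. Then*
$$\|\mu(u)-\mu(w)\|_J^2\le\Big(\sum_i\frac{u_i^2}{w_i}-1\Big)\lambda_J(w).$$
*If $w,w'\in\mathcal W$ and $w\wedge w'$ is their normalized entrywise minimum, then*
$$\|\mu(w\wedge w')-\mu(w)\|_J^2\le\rho\lambda_J(w),\qquad\|\mu(w)-\mu(w')\|_J\le\sqrt{\rho\lambda_J(w)}+\sqrt{\rho\lambda_J(w')}.$$

**Proof.** For the first claim, apply Cauchy–Schwarz to $\sum_i(u_i-w_i)\langle e,[g_i-\mu(w)]_J\rangle$. Next, $\sum_i\min\{w_i,w_i'\}\ge2-n/m=1/(1+\rho)$. So $w\wedge w'\le(1+\rho)w$, and the first claim gives the second. The third follows by the triangle inequality. ∎

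## Appendix C. Proof for the Main Theorem

**Lemma 3.** *Let $J\in\mathcal J$.*

*(a) Every subfamily of $\mathcal J$ contains at most $\tau_J$ members that have the same union inside $J$.*

*(b) Every $V\subseteq J$ has a subset $V'$ of size at most $\tau_J$ that meets every member meeting $V$. In particular, at most $\Delta\tau_J$ members meet $J$.*

**Proof.** Take an inclusion-minimal choice. In (a), each chosen member has a coordinate of $J$ that lies in no other chosen member. In (b), each chosen coordinate lies in a member containing no other chosen coordinate. Both are configurations as in the definition of $\tau_J$. ∎

**Lemma 4 (Gluing).** *For all positive weights $(\alpha_J)$ there is $z$ with*
$$\sum_J\alpha_J\|z-\mu_J\|_J^2\le72\rho\sum_J\alpha_Jt_J\hat\lambda_J.\tag{2}$$

**Proof.** At each coordinate, we average the estimates whose weights are near the largest. We charge each remaining estimate to a much heavier one.

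*Construction.* Call $K$ *heavy for $J$* if $\alpha_K\ge4\Delta\alpha_J$. By Lemma 3(a), choose a family $\mathcal P(J)$ of at most $\tau_J$ such members that covers every coordinate of $J$ lying in some heavy member. For each such coordinate $j$, fix a *parent* $\pi_j(J)\in\mathcal P(J)$ containing $j$. At every other $j\in J$, call $J$ a *root*.

Let $A_j$ be the total weight of the roots at $j$. The heaviest member containing $j$ is a root, and each non-root has at most $1/(4\Delta)$ of its weight. Therefore
$$\sum_{K\ni j}\alpha_K\le\tfrac54A_j,\qquad\alpha_J\le A_j<4\Delta^2\alpha_J\quad\text{if }J\text{ is a root at }j.\tag{3}$$
Let $z_j$ be the $\alpha$-weighted average of $\mu_{J,j}=[\mu_J]_j$ over the roots at $j$. Set uncovered coordinates to zero.

*Reduction to pairs.* Put $E_j=\sum_{J\ni j}\alpha_J(\mu_{J,j}-z_j)^2$. If $J$ has parent $K$ at $j$, then
$$\alpha_J(\mu_{J,j}-z_j)^2\le2\alpha_J(\mu_{J,j}-\mu_{K,j})^2+2\alpha_J(\mu_{K,j}-z_j)^2.$$
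The children of $K$ at $j$ weigh at most $\alpha_K/4$ in total. So the last terms sum to at most $E_j/2$ and can be absorbed into the left side.

For $J\ne K$, define the symmetric weights
$$c_j(J,K)=\begin{cases}\alpha_J\alpha_K/A_j&\text{if both are roots at }j,\\ \min\{\alpha_J,\alpha_K\}&\text{if one is the parent of the other at }j,\\0&\text{otherwise.}\end{cases}$$
Writing the variance among the roots as a sum over pairs, we obtain
$$E_j\le4\sum_{\{J,K\}}c_j(J,K)(\mu_{J,j}-\mu_{K,j})^2.$$
Let $a_{JK}=\mu_J-\mu(w_J\wedge w_K)$. Then $\mu_J-\mu_K=a_{JK}-a_{KJ}$, and so
$$\sum_jE_j\le8\sum_JT_J,\qquad T_J=\sum_{K\ne J}\sum_{j\in J}c_j(J,K)[a_{JK}]_j^2.\tag{4}$$
We bound $T_J$ in two ways.

*The bound by $n$.* For every $j\in J$, we have $\sum_Kc_j(J,K)\le2\alpha_J$. Lemma 2 gives $[a_{JK}]_j^2\le\rho\lambda_{\{j\}}(w_J)$. These coordinate variances sum to the trace of a covariance matrix of rank at most $n$. Hence
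$$T_J\le2\alpha_J\rho n\hat\lambda_J.$$

*The bound by breadth.* Lemma 2 also gives $\|a_{JK}\|_J^2\le\rho\hat\lambda_J$. Thus $T_J\le\rho\hat\lambda_J\sum_K\max_jc_j(J,K)$. Parents contribute at most $\tau_J\alpha_J$ to this sum. There are at most $\Delta\tau_J$ children, which contribute at most $\tau_J\alpha_J/4$.

For pairs of roots, let $V_s$ be the set of coordinates at which $J$ is a root and $2^s\alpha_J\le A_j<2^{s+1}\alpha_J$. By (3), at most $3\log_22\Delta$ of these sets are nonempty. By Lemma 3(b) and (3), the members meeting $V_s$ have total weight at most $\frac54\tau_J2^{s+1}\alpha_J$. On $V_s$, a pair of roots has $c_j(J,K)\le2^{-s}\alpha_K$. Each $V_s$ therefore contributes at most $\frac52\tau_J\alpha_J$. Altogether,
$$T_J\le9\alpha_J\rho\hat\lambda_J\tau_J\log_22\Delta.$$
Substituting the smaller bound into (4) proves (2). ∎

**Proof of Theorem 2.** All vectors constructed in Lemma 4 lie in one compact box. The function
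$$\sum_J\alpha_J\big(\|z-\mu_J\|_J^2-72\rho t_J\hat\lambda_J\big)$$
is convex in $z$ and linear in $\alpha$. By Lemma 4 and continuity, its minimum over the box is nonpositive for every $\alpha$ in the simplex. The minimax theorem shows that (1) is feasible.

*Avoiding the computation of breadths.* Maintain estimates $\tilde\tau_J$, initially $1$, and consider (1) with $2\tilde\tau_J$ in place of $\tau_J$. If this system is feasible, output a solution.

Otherwise, minimize the maximum violation of its constraints over the box. The optimum is positive. Its dual solution, slightly perturbed to make all entries positive, gives weights $\alpha$ for which the corresponding inequality (2) fails for every $z$ in the box.

Run the proof of Lemma 4 with these weights, finding the minimal choices of Lemma 3 by greedy deletion. That proof uses $\tau_J$ only as an upper bound on the sizes of these choices. So for some $J$ it finds a choice of size greater than $2\tilde\tau_J$. Double $\tilde\tau_J$ and repeat.

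Each update preserves $\tilde\tau_J\le\tau_J$, so there are at most $p\log_2p$ updates. In particular, the output satisfies (1) with $288$ in place of $72$.

*The error.* For any $H$, Lemma 2 and $\hat\lambda_J\le20\lambda_J(H)$ give
$$\|z-\mu(H)\|_J\le\big(\sqrt{288\cdot20\,t_J}+\sqrt{20}+1\big)\sqrt{\rho\lambda_J(H)}\le\sqrt{7000\,\rho t_J\lambda_J(H)}.\qquad∎$$

## Appendix D. Proof for Proposition 3

**The splitting.** For $a\in[N]$, put $\alpha_a=N^{a/N}$, and let $a$ own $M=N^2$ coordinates. Each of these belongs to $K_a$. For every $b<a$, it also belongs to $K_b$ independently with probability
$$P_{ab}=\frac{\alpha_a}{N\alpha_b}\in[1/N,1].$$
For a coordinate $j$ owned by $a$, put $X_j=\sum_{b<a:\,j\in K_b}\alpha_b/\alpha_a$. With probability tending to one, the following hold.

1. For $b<a$, the set $K_b$ contains at most $2MP_{ab}$ coordinates owned by $a$.
2. For $a>N/2$, the average of $X_j/(1+X_j)$ over the coordinates owned by $a$ is at least $1/10$.
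3. All breadths are less than $k=3\lceil3N\ln\ln N/\ln N\rceil$.

Property 1 follows from Chernoff's bound, since $MP_{ab}\ge N$.

For property 2, $X_j$ has mean $x=(a-1)/N\ge0.45$ and variance at most $x$. By Cauchy–Schwarz,
$$\mathbb E\frac{X_j}{1+X_j}\ge\frac{x^2}{\mathbb E[X_j(1+X_j)]}\ge\frac x{2+x}>0.18.$$
Now apply Hoeffding's inequality.

For property 3, there are at most $N^{4k}$ ways to choose $k$ sets and $k$ matched coordinates. A coordinate matched to $K_b$ must have an owner $a\ge b$. The top and bottom thirds of the chosen set indices differ by at least $k/3$. So each coordinate matched to the top third belongs to each set in the bottom third with probability at least $N^{k/(3N)}/N\ge(\ln N)^3/N$. These events are independent. The probability that none occurs is at most
$$\exp\big(-(k/3)^2(\ln N)^3/N\big)\le\exp(-k(\ln N)^2).$$
A union bound proves property 3.

**The inputs.** Fix a splitting with these properties. Let $v_a$ equal $(M\alpha_a)^{-1/2}$ on the coordinates owned by $a$, and zero elsewhere. Disjoint groups $B_1,\dots,B_N$ of $f$ clients send $v_1,\dots,v_N$. All other clients send zero.

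For $H_b=[n]\setminus B_b$, we have $\mu(H_b)=\frac fm\sum_{a\ne b}v_a$. The $v_a$ have disjoint supports, so property 1 gives
$$\lambda_{K_b}(H_b)\le\frac fm\max_{a\ne b}\|v_a\|_{K_b}^2\le\frac fm\cdot\frac2{N\alpha_b}.$$
Put $z=\sum_av_a-(m/f)\hat g$ and $\kappa=\max_b\kappa_{K_b}$. If $\kappa$ is finite, robustness implies
$$\sum_b\alpha_b\|z-v_b\|_{K_b}^2\le2\kappa m/f.$$
A coordinate $j$ owned by $a$ contributes to the left side the amount
$$\alpha_a\big(z_j-(M\alpha_a)^{-1/2}\big)^2+\alpha_aX_jz_j^2\ge\frac1M\cdot\frac{X_j}{1+X_j}.$$
By property 2, the total is at least $N/20$. Hence $\kappa\ge Nf/(40m)$. ∎

## Appendix E. Proof for Theorem 4

**The rule.** Start with $\omega_i=1$ and a budget $T=2f/\beta\le n/4$. Let $\bar g$ be the current $\omega$-weighted mean. Let $\Lambda_J$ and $e_J$ be the top eigenvalue and a corresponding unit eigenvector of $\sum_i\omega_i[g_i-\bar g]_J[g_i-\bar g]_J^\top$. Define
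$$s_i=\sum_{J:\,\Lambda_J>0}\nu(J)\frac{\langle e_J,[g_i-\bar g]_J\rangle^2}{\Lambda_J}.$$
Stop if $\sum_i\omega_is_i=0$ or the budget is exhausted. Otherwise, let $\eta$ be the smaller of the remaining budget and $1/\max_{\omega_i>0}s_i$. Replace $\omega_i$ by $\omega_i(1-\eta s_i)$, subtract $\eta$ from the budget, and repeat. Output the final $\bar g$.

Every step except possibly the last sets a weight to zero, so the running time is polynomial.

**Most sub-vectors end with small variance.** Since $\sum_i\omega_is_i\le1$, the total weight removed is at most $T$. The honest and Byzantine weights $h,b$ therefore always satisfy $h\ge5n/8$, $h+b\ge3n/4$ and $b\le f\le n/8$.

Fix a unit direction on $J$. In this direction, let $Q$ be the weighted sum of squared deviations from $\bar g$. Let $\delta$ be the difference between the weighted honest mean and $\bar g$. The between-group part of $Q$ gives
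$$h\delta^2\le\frac b{h+b}Q\le\frac Q6.\tag{5}$$
So the honest clients contribute at most $m\lambda_J(H)+Q/6$ to $Q$.

Let $\mathcal U$ consist of the members with $\Lambda_J>3m\lambda_J(H)$ at the end. Each $\Lambda_J$ is nonincreasing, because a weighted sum of squared deviations is minimized at the weighted mean. For $J\in\mathcal U$, the Byzantine clients thus contribute more than half of $\Lambda_J$ along $e_J$ at every step. If $\nu(\mathcal U)>\beta$, the whole budget is used and the Byzantine clients lose weight greater than $T\beta/2=f$. This is impossible, so $\nu(\mathcal U)\le\beta$.

**The error.** For $J\notin\mathcal U$, inequality (5) gives $\delta^2\le6.4(f/n)\lambda_J(H)$ in every direction. By Lemma 2, the squared distance on $J$ from the weighted honest mean to $\mu(H)$ is at most
$$(m/h-1)\lambda_J(H)\le\frac{3.2f}{\beta n}\lambda_J(H).$$
The upper bound follows from $(\sqrt{6.4}+\sqrt{3.2})^2<20$.

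**Optimality.** Put $k=\lfloor1/(3\beta)\rfloor\ge1/(6\beta)$. Give mass $1/2$ to $[k+1]$ and mass $1/(2k)$ to each of $\{1\},\dots,\{k\}$. Every member has mass greater than $\beta$, so none can be given up. Theorem 1 forces a coefficient of at least $\rho k/108\ge f/(648\beta n)$. ∎

## Appendix F. Selecting Exactly $n-f$ Gradients

### F.1. Proof for Theorem 5

The support of $w$ has at least $m$ elements. The numbers $mw_i$ lie in $[0,1]$ and sum to $m$, and $S$ carries the $m$ smallest values of $1/w_i$. Therefore
$$\sum_{i\in S}\frac1{w_i}\le\sum_{i:\,w_i>0}mw_i\cdot\frac1{w_i}\le mn.$$
Lemma 2 gives $\|\mu(S)-\mu(w)\|_J^2\le(n/m-1)\lambda_J(w)\le\rho\lambda_J(w)$. Combining this with Lemma 1 and the last part of Lemma 2 yields
$$\|\mu(S)-\mu(H)\|_J\le(2\sqrt{20}+1)\sqrt{\rho\,\theta(H)}\,\sigma_J\le10\sqrt{\rho\,\theta(H)}\,\sigma_J.\qquad∎$$

### F.2. The Algorithm in Theorem 6

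**Lemma 5.** *Let $\omega_i\in[0,1]$ sum to $m$. Suppose $\|y_{iJ}\|\le1$ and $\sum_i\omega_iy_{iJ}y_{iJ}^\top\preceq I$ for each of $p$ indices $J$. In polynomial time one can find a set $S$ of size $m$ such that, for all $J$,*
$$\Big\|\sum_{i\in S}y_{iJ}y_{iJ}^\top\Big\|=O\Big(\frac{\ln16p}{\ln\ln16p}\Big).$$

**Proof.** First select the items with $\omega_i>1/2$, stopping if $m$ are reached. They contribute at most $2I$. Suppose $k\ge1$ more are needed. The remaining weights sum to at least $k$, so we scale them down to sum to $k$. Their matrices $F_J=\sum\omega_iy_{iJ}y_{iJ}^\top$ satisfy $F_J\preceq I$ and $\operatorname{tr}F_J\le k$. Pad all dimensions to at least $k$, and set
$$t=\lceil\ln16p\rceil,\qquad a=\frac{\ln t}{4t},\qquad u_0=\frac{(4p)^{1/t}}a,\qquad\delta=\frac{4(1-a)^{-t}}k.$$

We add $k$ items one at a time. Let $A_J$ be the sum of their outer products, and define
$$\Phi_s(u)=\sum_J\sum_{l=1}^k(u-\lambda_l(A_J))^{-s},$$
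using the $k$ largest eigenvalues. We maintain $A_J\prec uI$ and $\Phi_t(u)\le ka^t/4$. Both hold initially with $u=u_0$.

For one step, put $u'=u+\delta$ and $Z_J=u'I-A_J$. Ky Fan's maximum principle gives, for $s>0$,
$$\sum_i\omega_i\sum_Jy_{iJ}^\top Z_J^{-s}y_{iJ}=\sum_J\operatorname{tr}(F_JZ_J^{-s})\le\Phi_s(u').\tag{6}$$
By Jensen's inequality, $(y^\top Z^{-1}y)^t\le y^\top Z^{-t}y$ when $\|y\|\le1$. So the items with $y_{iJ}^\top Z_J^{-1}y_{iJ}>a$ for some $J$ weigh at most $k/4$. The items already added weigh at most $k/2$. By (6), one of the other items satisfies
$$\sum_Jy_{iJ}^\top Z_J^{-t-1}y_{iJ}\le4\Phi_{t+1}(u')/k.$$
Add this item.

Fix $J$, and put $v=Z^{-1/2}y$, so that $\|v\|^2\le a$ and $Z-yy^\top\succ0$. The Lieb–Thirring inequality states that $\operatorname{tr}(B^{1/2}AB^{1/2})^t\le\operatorname{tr}(B^tA^t)$ for positive semidefinite $A,B$. It gives
$$\operatorname{tr}(Z-yy^\top)^{-t}\le\operatorname{tr}\big(Z^{-t}(I-vv^\top)^{-t}\big)\le\operatorname{tr}Z^{-t}+t(1-a)^{-t}\,y^\top Z^{-t-1}y.$$
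All ranks remain at most $k$, so the increase of $\Phi_t(u')$ equals the total increase of these traces. It is at most $t\delta\Phi_{t+1}(u')$, which by convexity is at most $\Phi_t(u)-\Phi_t(u')$. The invariant is preserved.

After $k$ steps, $\|A_J\|\le u_0+k\delta\le4et/\ln t+4\sqrt t$. ∎

Now take $w,\theta$ from Lemma 1. If $\theta=0$, any $m$ clients in the support of $w$ will do. Otherwise apply Lemma 5 on that support, with
$$\omega_i=mw_i,\qquad y_{iJ}=\frac{[g_i-\mu(w)]_J}{\sqrt{20m\theta}\,\sigma_J}.$$
The covariance of $S$ is dominated by its second moment about $\mu(w)$. This proves the approximation guarantee. ∎

### F.3. Hardness in Theorem 6

We use the following consequence of the PCP theorem and parallel repetition (Raz, 1998; Feige, 1998). For every fixed integer $t\ge2$, it is NP-hard to distinguish satisfiable Label Cover instances from those in which every labeling satisfies less than a fraction $t^{-3}$ of the edges. This holds with degrees and alphabet sizes $t^{O(1)}$. The idea of assigning a coordinate to each small set of conflicting choices comes from Chekuri and Khanna (2004).

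An *item* is an edge together with a pair of labels satisfying it. A *conflict* is a set of $t$ items that give $t$ distinct labels to one vertex. Each item lies in $t^{O(t)}$ conflicts. Greedy coloring therefore partitions the conflicts into $t^{O(t)}$ classes, each consisting of pairwise disjoint conflicts.

Take the conflicts as coordinates and the classes as sub-vectors, with $\sigma_J=1$. Suppose there are $N$ items and $k$ edges. Each item is a client that sends its incidence vector. Add $Z=3N+2t$ clients that send zero, and set $m=Z+k>n/2$.

Suppose the instance is satisfiable. Select the zero clients and the $k$ items of a satisfying labeling. Each conflict contains at most one selected item, and each item has at most one nonzero coordinate per class. Hence $\theta^*\le1/m$.

Conversely, every set of $m$ clients contains at least $k$ items. Suppose it contains no entire conflict. Then it gives each vertex fewer than $t$ labels, and it represents at least $k/t$ edges. Choosing one of these labels at random for each vertex satisfies at least $k/t^3$ edges in expectation. So in a negative instance, every set of $m$ clients contains a conflict. That coordinate has variance $(t/m)(1-t/m)\ge t/(2m)$.

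The gap is $t/2$. For large $p$, choose $t=\Theta(\ln p/\ln\ln p)$ so that there are at most $p$ classes, and pad with zero sub-vectors. ∎
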